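# Ridesharing of Personal Vehicles Has Approximation Threshold $(1/e+o(1))K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ridesharing of personal vehicles, every participant may either drive or ride, and each driver has requirements on capacity, path, detour, stops and time. Gu, Liang and Zhang proved that neither the number of drivers nor their total travel distance can be approximated within a constant factor unless P = NP. They gave ratio $(K+2)/2$ for the number of drivers in one special case, where $K$ is the largest capacity, and asked for algorithms when several of their five simplifying conditions fail.

We answer this question, assuming that preferred paths are shortest paths. For every fixed $K\ge5$, we give a deterministic polynomial time $(1+K/e)$-approximation algorithm for both objectives that needs none of the conditions. Unless P = NP, the best ratio for large fixed $K$ is $(1/e+o(1))K$ for 26 of the 32 combinations of conditions, $\Theta(K)$ for four, and $(1+o(1))\ln K$ for two. If seats may be reused and detours are forbidden, the best ratio for total distance is exactly $1+K/e$ for every fixed $K\ge5$. We also improve the ratio for unweighted maximum carpool matching from $1/2$ to $2/3$.

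## 1 Introduction

Most cars on the road have empty seats, and their owners could remove much of the traffic by driving one another. The coordinator of such a scheme has no fleet. It must decide who drives, and each driver makes one journey on his or her own terms. This paper asks how much of the possible saving an efficient coordinator can guarantee.

The input is a set of trips in a road network, each with an individual, a vehicle and some requirements. We select some trips as *drivers* and assign the others to them as *passengers*. The goal is to minimize either the number of drivers or their total travel distance. Gu, Liang and Zhang [10, 11, 12] studied both problems through five conditions:

1. The trips share one destination, or they share one source.
2. No driver makes a detour.
3. Every trip has just one preferred path.
4. Every driver accepts at least as many pick-up stops as it has seats.
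5. All trips have the same time window.

Both problems are polynomially solvable if all five conditions hold and the serve relation is transitive [11]. Both are NP-hard to approximate within any constant if one of Conditions (2)–(5) fails [12].

Let $K$ be the largest capacity. When only Condition (4) fails, [12] gives ratio $(K+2)/2$ for the number of drivers. One way to obtain it is from the $1/2$-approximation algorithms for the maximum carpool matching problem (MCMP) [14, 15], which maximizes the number of passengers under capacity constraints. For bounded $K$, Kutiel and Rawitz [15] reach $\frac12+\frac1{2K}-\varepsilon$ for unweighted MCMP, which corresponds to a ratio of about $(K+1)/2$ for drivers. We know of no earlier nontrivial ratio for total distance in the NP-hard cases. Later work such as [8, 9] takes the roles of the participants as given.

The conclusion of [12] asks for algorithms for the other NP-hard cases, especially when two or more conditions fail. Our results follow. Throughout, preferred paths are shortest paths, and neither transitivity nor a tree structure is assumed.

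1. For every fixed $K\ge5$, both problems have a deterministic $(1+K/e)$-approximation algorithm, even if all five conditions fail. For $K\le4$ the ratio is $1+(K+1)/e$. The algorithm remains polynomial for unbounded $K$ if Condition (2) holds together with (1) or (5), which includes the case treated in [12].

2. The constant $1/e$ is optimal. If P $\ne$ NP, the best polynomial time ratio for either objective, as a function of the fixed capacity $K$, is as follows.

   | Conditions allowed to fail | Best ratio | Theorems |
   |---|---|---|
   | none, or only (1) | $(1+o(1))\ln K$ | 4.2, 6.1 |
   | any set containing (3), or (5), or both (1) and (4) | $(1/e+o(1))K$ | 3.1, 5.1 |
   | $\{2\}$, $\{4\}$, $\{1,2\}$ or $\{2,4\}$ | $\Theta(K)$ | 4.1, 5.1 |

3. Suppose a seat may be reused after a drop-off (*re-taking*, which [12] excludes) and Condition (2) holds. If P $\ne$ NP, the best ratio for total distance is exactly $1+K/e$ for every fixed $K\ge5$ (Theorem 5.2).

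4. Unweighted MCMP with arbitrary capacities has a $2/3$-approximation algorithm (Theorem 6.2).

**Techniques and their sources.** Our main algorithm rounds a configuration LP, as Fleischer et al. [5] do for separable assignment, where the drivers would be known in advance. We combine this with the scaling and alteration used for covering problems [17]. The scaling removes the additive loss caused by not knowing the drivers, which is needed for result 3.

The $K/e$ lower bounds build on Feige's coverage construction [3], in the version with many disjoint covers from [4, 13]. We add a layered structure, in which every set has exactly one element in every layer. Each set then becomes a shortest path, along which a car can stay full when seats are reused.

**Application to commuting.** Let $W$ be the cost when everybody drives alone. For a commute to one campus without detours, with arbitrary routes, stop limits and time windows, our algorithm achieves cost $\mathrm{OPT}+W/e$. In the worst case, it is NP-hard to improve this residual fraction of about 37%, even when almost all of the traffic could be removed.

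Section 2 gives the preliminaries. Sections 3 and 4 prove the inapproximability results, Sections 5 and 6 present the algorithms, and Section 7 concludes.

## 2 Preliminaries

The road network is an undirected graph $G$ with nonnegative rational edge lengths, which are also travel times. The set of trips is $R=\{1,\dots,l\}$. We use the notation of [12].

| Parameter | Meaning for trip $i$ |
|---|---|
| $s_i\ne t_i$ | source and destination |
| $n_i\le K$ | number of passenger seats |
| $\mathcal P_i$ | explicit list of preferred paths, each a shortest $s_i$–$t_i$ path |
| $d_i$ | detour limit |
| $\delta_i$ | limit on pick-up stops after leaving $s_i$ |
| $\alpha_i,\beta_i$ | earliest departure and latest arrival |

A *route* of $i$ is a preferred path if $d_i=0$. Otherwise it is an $s_i$–$t_i$ walk of length at most $\mathrm{dist}(s_i,t_i)+d_i$. Waiting is allowed.

For $T\subseteq R\setminus\{i\}$, the pair $(i,T)$ is a *ride* if $|T|\le n_i$ and $i$ can deliver all of $T$ along one route, within its stop limit and the time windows of $T\cup\{i\}$. We assume that $(i,\emptyset)$ is always a ride. A *solution* is a collection of rides whose sets $T\cup\{i\}$ partition $R$.

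With *re-taking*, the bound $n_i$ applies only to the passengers on board at any one moment. Re-taking is allowed only where we say so, and only for the distance objective.

The cost $c(i,T)$ of a ride is 1 for the number of drivers. For total distance, it is the length of a shortest feasible route. Let $w_j=c(j,\emptyset)$, $w(T)=\sum_{j\in T}w_j$ and $W=w(R)$. OPT denotes the minimum cost of a solution.

**Property 2.1.** *Let $(i,T)$ be a ride.*

*(a) For every $T'\subseteq T$, the pair $(i,T')$ is a ride and $c(i,T')\le c(i,T)$.*

*(b) $w_i\le c(i,T)$ and $w(T)\le K\,c(i,T)$.*

*Proof.* For (a), keep the route and its schedule. Part (b) is immediate for the number of drivers. For distance, passenger $j$ is on board for a length of at least $\mathrm{dist}(s_j,t_j)=w_j$, and at most $K$ passengers are on board at any moment. ∎

Most of our reductions use the *layered network* on disjoint sets $V_1,\dots,V_L$. Add a layer $V_0$, a layer $V_{L+1}=\{I\}$ and a vertex $D$. Join all pairs of vertices in consecutive layers by unit edges, and join $I$ to $D$ by an edge of length $\Lambda$. Every path that crosses the layers monotonically is a shortest path.

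A *carrier* is a trip that has its own private vertex of $V_0$ as an endpoint. No other preferred path will contain that vertex, so every carrier must drive. A trip with $n_i=0$ is *seatless*.

Unless we say otherwise, a trip in a reduction has destination $D$, one preferred path, $d_i=0$, $\delta_i=n_i$, and a common time window too wide to matter.

## 3 Tight inapproximabilities

### 3.1 A layered coverage problem

We use two known results.

- There is $\psi<1$ for which it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring properly colors at most a $\psi$ fraction of the edges [4].
- If a two-prover game has value at most $v<1$, its $r$-fold parallel repetition has value at most $\bar v^{\,r}$. Here $\bar v<1$ depends only on $v$ and the sizes of the answer sets [16].

**Lemma 3.1.** *For every $\varepsilon>0$ there are integers $L,q$ for which the following problem is NP-hard. We are given disjoint layers $V_1,\dots,V_L$ of $m$ elements each, and an indexed family of $qm$ sets arranged in $m$ groups of $q$. Every set has exactly one element in each layer. We must distinguish two cases.*

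- ***Yes:*** *The family splits into $q$ subfamilies. Each contains one set of every group and partitions $V_1\cup\dots\cup V_L$.*
- ***No:*** *For every $\mu\ge0$, any $\mu m$ of the sets leave at least $\left(\frac{2-\mu}{e}-\varepsilon\right)mL$ elements uncovered.*

*Proof.* Given a 5-regular graph, consider the following game. The first prover receives a random edge and answers with one of its six proper colorings. The second receives a random endpoint of that edge and answers with a color. They win if they agree. In the negative case of [4], the value is at most $(1+\psi)/2$.

Repeat the game $r$ times, so that this value is at most a constant $\eta$ chosen below. The question pairs are the edges of a bipartite graph $(A,B)$, with degree $2^r$ on $A$ and $5^r$ on $B$. Each $a\in A$ has $q=6^r$ labels. Each edge $ab$ has a projection $\pi_{ab}$ from these labels to $\Sigma=\{1,2,3\}^r$.

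If the graph is 3-colorable, we may permute the colors independently in the $r$ coordinates. This gives $q$ labelings that win on every edge and together use each label of each $a\in A$ exactly once.

*Construction.* Fix an integer $k\ge2$. A *test* is a tuple $Q=(b,(a_t)_{t\in\mathbb Z_k})$, where $b\in B$ and every $a_t$ is a neighbor of $b$. For each $a$ and $t$, exactly $\Delta=2^r5^{r(k-1)}$ tests have $a_t=a$. Fix a bijection $\phi_{a,t}$ from these tests to $\mathbb Z_\Delta$. There are $|A|\Delta$ tests in all.

The groups are the triples $g=(a,t,z)\in A\times\mathbb Z_k\times\mathbb Z_\Delta$, so $m=|A|k\Delta$. The elements are the triples $(Q,u,h)$, where $Q$ is a test, $u\in\mathbb Z_\Delta^{\,k}$ and $h:\Sigma\to\mathbb Z_k$. For a label $\ell$ of $a$, define
$$C(g,\ell)=\{(Q,u,h):\ a_t=a,\ \ \phi_{a,t}(Q)+u_t=z,\ \ h(\pi_{ab}(\ell))=t\}.$$

Two elements lie in the same layer if they have the same $u$ and their functions $h$ differ by a constant. There are $L=\Delta^kk^{|\Sigma|-1}$ layers, each of size $|A|\Delta k=m$. Within a layer, the first two requirements in $C(g,\ell)$ determine $Q$, and the third then determines $h$. So each set meets each layer exactly once.

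*Yes case.* For a winning labeling $f$, choose $C(g,f(a))$ from each group $g=(a,t,z)$. The element $(Q,u,h)$ is covered by the group with $t=h(f(b))$, $a=a_t$ and $z=\phi_{a,t}(Q)+u_t$. Thus $m$ sets of size $L$ cover all $mL$ elements, and they form a partition. The $q$ labelings give the $q$ subfamilies.

*No case.* The claim is trivial for $\mu>2$, so choose $\mu m$ sets with $\mu\le2$. Let $\mathcal L_g$ be the list of labels chosen in group $g$.

Pick $(Q,u)$ uniformly at random, and put $g_t=(a_t,t,\phi_{a_t,t}(Q)+u_t)$. Only these $k$ groups can cover elements $(Q,u,\cdot)$. Given $b$, they are independent, each with a uniform neighbor $a_t$ and an independent uniform third coordinate. By regularity, $X=\sum_t|\mathcal L_{g_t}|$ has mean $k\mu$.

Say that $t\ne t'$ *clash* if the projections of $\mathcal L_{g_t}$ and $\mathcal L_{g_{t'}}$ to $\Sigma$ intersect. Suppose there is no clash. Then $(Q,u,h)$ is uncovered exactly when $h$ avoids one prescribed value at each of at most $X$ distinct points. By convexity, the uncovered fraction is therefore at least
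$$\mathbb E\,(1-1/k)^X-\Pr[\text{clash}]\ \ge\ (1-1/k)^{k\mu}-\Pr[\text{clash}].$$

To bound the last term, fix $t\ne t'$ and consider this strategy. On question $a$, the first prover picks $z$ uniformly and answers with a random label of $\mathcal L_{(a,t,z)}$. On question $b$, the second picks a neighbor $a'$ and a value $z'$ uniformly, and answers with the projection of a random label of $\mathcal L_{(a',t',z')}$. An empty list gives an arbitrary answer.

For any $M\ge1$, they win with probability at least $M^{-2}\Pr[t,t'\text{ clash and }X\le M]$. This is at most $\eta$. Markov's inequality and a union bound give
$$\Pr[\text{clash}]\le 2k/M+k^2M^2\eta .$$

Choose $k$ so that $(1-1/k)^{k\mu}\ge e^{-\mu}-\varepsilon/3$ on $[0,2]$. Then take $M=\lceil6k/\varepsilon\rceil$ and $\eta=\varepsilon/(3k^2M^2)$. The uncovered fraction is at least $e^{-\mu}-\varepsilon$, and $e^{-\mu}\ge(2-\mu)/e$ by the tangent at $\mu=1$. All parameters depend only on $\varepsilon$, so the reduction is polynomial. ∎

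### 3.2 Inapproximability results

**Theorem 3.1.** *For every $\varepsilon>0$ and every sufficiently large fixed $K$, both minimization problems are NP-hard to approximate within $(1/e-\varepsilon)K$ in each of these cases:*

*(a) only Condition (3) fails;*

*(b) only Condition (5) fails;*

*(c) only Conditions (1) and (4) fail.*

*Proof.* Take an instance of Lemma 3.1 and the layered network on its layers. Each set determines a path through the layers. Let $U=\lfloor K/L\rfloor$. Every carrier has $K$ seats.

(a) Create one carrier per group, whose preferred paths are given by the $q$ sets of that group. Place $U$ seatless trips at every element.

In the Yes case, the carriers follow the sets of one partition, and each takes $LU\le K$ passengers. In the No case, their paths miss at least $(1/e-\varepsilon)mL$ elements, whose trips must drive alone.

(b) Create one carrier per set, with the path of that set and time window $[0,q+L+1+\Lambda]$. For every layer $V_p$, every element of $V_p$ and every *type* $\tau\in\{1,\dots,q\}$, place $U$ seatless trips at that element, with window
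$$[\tau+p,\ \tau+L+1+\Lambda].$$
A car carrying such a trip reaches $D$ exactly at time $\tau+L+1+\Lambda$. Hence each carrier serves at most one type.

In the Yes case, the carriers of the $\tau$-th subfamily leave at time $\tau$ and serve all trips of type $\tau$. In the No case, suppose $\mu_\tau m$ carriers serve type $\tau$. Since $\sum_\tau\mu_\tau\le q$, the number of seatless trips driving alone is at least
$$\sum_{\tau=1}^q\Big(\frac{2-\mu_\tau}{e}-\varepsilon\Big)mLU\ \ge\ \Big(\frac1e-\varepsilon\Big)qmLU.$$

(c) Replace the edge $DI$ by a path $D,o_1,\dots,o_q,I$, whose last edge has length $\Lambda$ and whose other edges have length 1. Create one carrier per set. It travels from $D$ through that set to its private vertex, and has $\delta_i=1$. For every element $v$ and type $\tau$, create $U$ seatless trips from $o_\tau$ to $v$. Each carrier again serves at most one type, so the count in (b) applies.

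In each construction, let $m'$ be the number of carriers. The minimum number of drivers is $m'$ in the Yes case and at least $m'(1+(1/e-\varepsilon)LU)$ in the No case. Every route has length between $\Lambda$ and $\Lambda+L+q+1$. Taking $\Lambda\ge(L+q+1)/\varepsilon$ gives a gap of at least
$$(1/e-\varepsilon)(K-L)/(1+\varepsilon)$$
for both objectives. Since $L$ does not depend on $K$, rescaling $\varepsilon$ completes the proof. ∎

**Remark 3.1.** These instances have $m'(1+LU)$ trips. Hence, for any constants $C$ and $\varepsilon>0$ and large $K$, it is NP-hard to achieve cost $C\cdot\mathrm{OPT}+(1/e-\varepsilon)W$. It is also NP-hard to approximate the maximum number of passengers within $1-1/e+\varepsilon$.

With re-taking, the capacity no longer has to exceed the number of layers.

**Theorem 3.2.** *Suppose re-taking is allowed. For every fixed $K\ge1$ and $\varepsilon>0$, total distance is NP-hard to approximate within $1+K/e-\varepsilon$, even under Conditions (2), (4) and (5).*

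*Proof.* Use the carriers of construction (a), with destination $I$ and $\delta_i=K+L$. Replace each element $v$ by an edge $v^-v^+$ of length $\Lambda$. Edges from the preceding layer end at $v^-$, and edges to the next layer start at $v^+$. Monotone paths are still shortest. For each $v$, create $K$ seatless trips from $v^-$ to $v^+$.

A carrier can serve exactly the seatless trips on the edges of its path, and it can serve all of them. In the Yes case, the total distance is $m(L\Lambda+L+1)$. In the No case, all carriers still drive and at least $(1/e-\varepsilon)mL$ element edges are missed. The distance is then at least
$$mL\Lambda\,\bigl(1+(1/e-\varepsilon)K\bigr).$$
Take $\Lambda$ large and rescale $\varepsilon$. ∎

## 4 Inapproximabilities for the remaining cases

### 4.1 Linear lower bounds

We use the following result of [3]. Consider 3-CNF formulas with three distinct variables in each clause and exactly five occurrences of each variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses. The gadget below adapts the one for graph balancing in [2].

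**Theorem 4.1.** *There is $c_0>0$ such that, for every sufficiently large fixed $K$, both minimization problems are NP-hard to approximate within $c_0K$ in each of these cases:*

*(a) only Condition (4) fails;*

*(b) only Condition (2) fails;*

*(c) only Condition (5) fails, and the road network is a star.*

*Proof.* Take a formula with $n$ variables, and let $U=\lfloor K/10\rfloor$. Create a *site* of demand $U$ for each clause. Create a site for each literal, of demand $U$ times its number of occurrences. There are $6n$ *cars*, and each may be sent to one of two sites:

- The car of a variable has $5U$ seats and may go to either of its literals.
- The car of an occurrence has $U$ seats and may go to its literal or its clause.

Given a satisfying assignment, send each variable car to the true literal. Send the occurrence cars of true literals to their clauses, and the others to their literals. All demand is met.

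Conversely, send the cars in any way, and declare the literals visited by variable cars true. Consider a falsified clause. Either no car visits it, or an occurrence car of a false literal does. The first case leaves demand $U$ unmet at the clause. The second leaves demand $U$ unmet at the literal. Distinct clauses involve distinct occurrence cars. So in the negative case, the unmet demand is always at least $Z=\frac53\gamma nU$.

We realize this gadget in three ways. In each, a unit of demand is a seatless trip.

(a) Use a layered network with one layer per site, consisting of the site and an empty bypass vertex. Let $\Lambda=L+1$. Each car is a carrier with $\delta_i=1$ whose path contains exactly its two sites.

(b) Give each car its own source, joined by unit edges to its two sites and to $D$. Its preferred path is the edge to $D$, and $d_i=2$. It can visit either of its sites. The graph is bipartite with these sources on one side, so a route of length at most 3 visits at most one site, which must be one of the two.

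In both (a) and (b), $6n$ drivers suffice in the positive case. At least $Z$ seatless trips drive in the negative case.

(c) Take a star with unit edges, center $I$, a leaf $D$ and one leaf per car. Number the sites $1,2,\dots$. A seatless trip has *type* $\tau$ if its time window forces it to reach $D$ exactly at time $\tau+2$. Put the demand of site $\tau$ at $I$, with type $\tau$.

Consider a car with $b$ seats and sites $\tau,\tau'$. At its leaf, put $b$ seatless trips of type $\tau$ and $b$ of type $\tau'$. Also put two vehicles there, with wide time windows and capacities $2b$ and $b$. Sending the car to $\tau$ corresponds to letting the larger vehicle serve type $\tau$ and the smaller serve type $\tau'$. So $12n$ drivers suffice in the positive case.

In any solution, let $X$ be the number of seatless trips at this leaf that drive. If the two vehicles arrive at the times of $\tau$ and $\tau'$, send the car to the site of the larger one. Beyond the $b$ trips that the car could take at that site, the vehicles take at most $X$ trips from $I$. Otherwise, send the car arbitrarily. Then $X\ge b$, and the vehicles take at most $3b\le3X$ trips from $I$.

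In the negative case, at least $Z-3\sum X$ trips at $I$ therefore drive, where the sum is over the leaves. So there are at least $Z/3$ drivers in total.

In each construction, all route lengths are within a factor 3 of one another. The gap is thus $\Omega(K)$ for both objectives. ∎

### 4.2 A logarithmic lower bound

There is a constant $C$ such that, for every sufficiently large $B$, minimum dominating set in graphs of maximum degree $B$ is NP-hard to approximate within $\ln B-C\ln\ln B$ [1]. The next theorem shows in particular that the exact algorithms of [11] need their transitivity assumption.

**Theorem 4.2.** *For every sufficiently large fixed $K$, both minimization problems are NP-hard to approximate within $\ln K-O(\ln\ln K)$, even if all five conditions hold.*

*Proof.* Let $B=\lfloor K/\ln K\rfloor-1$. Take a graph with $n$ vertices, maximum degree at most $B$ and domination number $g$. Then $g\ge n/(B+1)$. We may assume $g\ge\ln K$, since otherwise $n$ is bounded.

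Use $2n$ layers, each with a site and a bypass vertex, and let $\Lambda=(2n+1)K$. Each graph vertex $v$ has a site $v'$ among the first $n$ layers and a site $v''$ among the last $n$. Create the following trips:

- a seatless trip at each $v''$;
- a trip with $K$ seats at each $v'$, whose path subsequently visits exactly the sites $u''$ with $u$ equal or adjacent to $v$;
- $\lceil n/K\rceil$ carriers with $K$ seats, whose paths visit every $v'$ and no $v''$.

The trips at $v'$, for $v$ in a dominating set, can serve all seatless trips. The carriers can serve the rest. So $g+\lceil n/K\rceil\le(1+2/\ln K)g$ drivers suffice.

Conversely, in any solution, the vertices $v$ for which the trip at $v'$ or at $v''$ drives form a dominating set. All route lengths are within a factor $1+1/K$ of one another. Hence ratio $\rho$ for either objective gives ratio $\rho(1+1/K)(1+2/\ln K)$ for dominating set, and the theorem follows from [1]. ∎

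## 5 An approximation algorithm for the general problem

### 5.1 The algorithm

Introduce a variable $x_{i,T}\ge0$ for each ride, and consider
$$\min\sum_{(i,T)}c(i,T)\,x_{i,T}\qquad\text{subject to}\qquad\sum_{(i,T):\ j\in T\cup\{i\}}x_{i,T}=1\quad(j\in R).\tag{5.1}$$
Every solution gives a feasible 0/1 vector, so the value of (5.1) is at most OPT.

**Lemma 5.1.** *An optimal solution of (5.1) can be found in polynomial time in each of these cases:*

*(i) $K$ is fixed, without re-taking;*

*(ii) $K$ is arbitrary, without re-taking, and Condition (2) holds together with (1) or (5);*

*(iii) $K$ is fixed, with re-taking, and Condition (2) holds.*

*Proof.* In case (i), enumerate $i$, $T$ and the order of pick-ups and drop-offs. If $d_i=0$, try each preferred path. Otherwise, join consecutive events by shortest paths. The earliest possible schedule decides feasibility. So (5.1) can be written down explicitly.

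For the other cases, the ellipsoid method [7] reduces the task to separation over the dual. Given $i$ and prices $p_j$, we must maximize $\sum_{j\in T}p_j-c(i,T)$ over the rides of $i$. Under Condition (2), $c(i,T)=w_i$, and we may treat each preferred path separately.

In case (ii), at most $l$ schedules without waiting need to be tried:

- Under Condition (5), leave at the common earliest time.
- With a common source, leave at the largest $\alpha_j$ of the ride.
- With a common destination, move all waiting to the start and arrive at the smallest $\beta_j$ of the ride.

The path and schedule determine which trips are eligible. At each source it is best to take eligible trips in decreasing order of price. A dynamic program over the sources, recording the seats and stops used, finds the optimum.

In case (iii), use a dynamic program along the path. A state records the position, the passengers on board, the number of stops, and the time under the earliest schedule. That time equals some $\alpha_j$ plus the distance along the path from $s_j$, so it has at most $l$ values at each position. Since the path is simple, no passenger is collected twice. The number of states is polynomial for fixed $K$. ∎

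For an optimal $x$, let
$$y_i=\sum_Tx_{i,T},\qquad x_{ij}=\sum_{T\ni j}x_{i,T}.$$
Thus $y_j+\sum_{i\ne j}x_{ij}=1$ for every $j$. Fix a rational $\lambda\ge1$. Call $i$ *light* if $\lambda y_i<1$, and *heavy* otherwise. Set $\theta_i=\lambda$ for light $i$ and $\theta_i=1/y_i$ for heavy $i$. Then $1\le\theta_i\le\lambda$ and $\theta_iy_i\le1$.

**Algorithm 1.**

1. Solve (5.1).
2. Each trip $i$ independently selects at most one of its rides, selecting $(i,T)$ with probability $\theta_ix_{i,T}$.
3. Every trip that selected a ride is a driver. Every other trip contained in a selected set $T$ is assigned to one such ride.
4. The remaining trips, called *uncovered*, drive alone.

### 5.2 Analysis of the algorithm

By Property 2.1(a), the output is a solution. Its cost is at most
$$\Phi=\sum_{(i,T)\text{ selected}}c(i,T)+\sum_{j\text{ uncovered}}w_j .$$

**Lemma 5.2.** *A heavy trip is never uncovered. A light trip $j$ is uncovered with probability at most*
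$$y_je^{-\lambda}+\sum_{i\ne j}x_{ij}e^{-\theta_i}.$$

*Proof.* A heavy trip selects a ride with probability 1. For light $j$, the probability of being uncovered is
$$(1-\lambda y_j)\prod_{i\ne j}(1-\theta_ix_{ij})\ \le\ \exp\Big(-\lambda y_j-\sum_{i\ne j}\theta_ix_{ij}\Big).\tag{5.2}$$
The weights $y_j$ and $x_{ij}$ sum to 1, so Jensen's inequality gives the claim. ∎

**Theorem 5.1.** *In each case of Lemma 5.1, there is a deterministic polynomial time algorithm with ratio $1+K/e$ if $K\ge5$. For every $K$, there is one whose cost is at most*
$$\mathrm{OPT}+W/e\ \le\ \bigl(1+(K+1)/e\bigr)\mathrm{OPT}.$$
*These bounds hold for both objectives in cases (i) and (ii), and for total distance in case (iii).*

*Proof.* Multiply the bound of Lemma 5.2 by $w_j$, sum over $j$, and group the terms by rides:
$$\mathbb E\,\Phi\le\sum_{(i,T)}x_{i,T}\Big(\theta_i\,c(i,T)+e^{-\theta_i}w(T)+\mathbf 1[i\text{ is light}]\,e^{-\lambda}w_i\Big).\tag{5.3}$$

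Now apply Property 2.1(b). For light $i$, the expression in parentheses is at most $\bigl(\lambda+(K+1)e^{-\lambda}\bigr)c(i,T)$. For heavy $i$, it is at most $(\theta_i+Ke^{-\theta_i})\,c(i,T)$. The function $\theta+Ke^{-\theta}$ is convex, so its maximum on $[1,\lambda]$ is at an endpoint. Therefore
$$\mathbb E\,\Phi\le\max\bigl\{1+K/e,\ \lambda+(K+1)e^{-\lambda}\bigr\}\cdot\mathrm{OPT}.$$

Take $\lambda=2$. The first term is the maximum when $K\ge(e^2+1)/(e-1)=4.88\ldots$, which proves the first bound.

Take $\lambda=1$. Then every $\theta_i$ is 1, and the constraints of (5.1) give $\sum x_{i,T}(w_i+w(T))=W$. So (5.3) yields $\mathbb E\,\Phi\le\mathrm{OPT}+W/e$. Property 2.1(b), applied to an optimal solution, gives $W\le(K+1)\mathrm{OPT}$.

Finally, fix the selections one trip at a time, each time minimizing the conditional expectation of $\Phi$. This expectation can be computed exactly from products as on the left of (5.2), and $x$ has polynomial support. The algorithm is thus deterministic and polynomial. ∎

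Case (iii) and Theorem 3.2 together give an exact threshold.

**Theorem 5.2.** *Fix $K\ge5$. Suppose re-taking is allowed and Condition (2) holds. Then total distance can be approximated within $1+K/e$ in polynomial time, and it is NP-hard to approximate within $1+K/e-\varepsilon$ for every $\varepsilon>0$.*

## 6 Approximation algorithms when only capacity matters

Suppose Conditions (2)–(5) hold. Let $N_i$ be the set of other trips whose source and destination occur, in that order, on the preferred path of $i$. Then $(i,T)$ is a ride exactly when $T\subseteq N_i$ and $|T|\le n_i$.

The arguments below work for arbitrary sets $N_i$ and unbounded $K$. In that generality, maximizing the number of passengers is unweighted MCMP. We may assume $n_i\le l$.

Form a bipartite graph between *seats* and trips. Trip $i$ owns a driver's seat, adjacent only to $i$, and $n_i$ passenger seats, each adjacent to all of $N_i$. A set of seats is *independent* if it can be matched into $R$. This defines a transversal matroid.

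For $S\subseteq R$, let $f(S)$ be the rank of the seats owned by $S$. The function $f$ is monotone and submodular, and $f(\{i\})\le K+1$. Moreover, $S$ is the driver set of a solution if and only if $f(S)=l$. Indeed, if a matching places some $i\in S$ in a passenger seat, we can move $i$ to its own driver's seat.

**Theorem 6.1.** *Under Conditions (2)–(5), both minimization problems have a polynomial time $(1+\ln(K+1))$-approximation algorithm.*

*Proof.* The task is to minimize $w(S)$ subject to $f(S)=f(R)$. For integer-valued monotone submodular $f$ with $f(\emptyset)=0$, the greedy algorithm has ratio at most $1+\ln\max_if(\{i\})$ [19]. ∎

For the number of passengers, we stop the greedy algorithm early and finish with a matching. This follows the approach of [6] for set cover, and uses a reduction from matroid parity to matching as in [18].

**Theorem 6.2.** *Unweighted MCMP has a deterministic polynomial time $2/3$-approximation algorithm.*

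*Proof.* The algorithm has three phases.

**Phase I.** Starting from $S_1=\emptyset$, add any trip that increases $f(S_1)$ by at least 3, until none remains. Let $B$ be a basis of the seats of $S_1$, and let $l'=l-|B|$. Then $|S_1|\le(l-l')/3$.

**Phase II.** For each $i$ with $f(S_1\cup\{i\})=f(S_1)+2$, fix a *pair* of its seats that extends $B$ to an independent set. Find the largest number $\nu$ of pairs whose union with $B$ is independent, and add their owners as drivers.

To find these pairs, restrict the bipartite graph to $B$, the paired seats and $R$. Add an edge joining the two seats of each pair. Start with a matching that covers $B$ and uses all added edges, and augment it to a maximum matching. All these seats remain covered. If there are $P$ pairs, any matching covering all these seats has size $|B|+P$ plus the number of pairs matched into $R$. So the maximum matching yields $\nu$ such pairs.

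**Phase III.** Add trips that increase $f$ until its value is $l$.

Phases II and III add at most $\nu+(l'-2\nu)=l'-\nu$ drivers. Let $m$ be the minimum number of drivers, and add the drivers of an optimal solution to $S_1$ one at a time. By submodularity, each increases $f$ by at most 2.

If a driver increases $f$ by 2, then its pair does too, because the pair and $B$ span all of its seats. The pairs of all such drivers, together with $B$, are therefore independent. So there are at most $\nu$ such drivers, and $l'\le m+\nu$.

The number of drivers found is thus at most
$$\frac{l-l'}3+\min\{l',m\}\ \le\ \frac{l-l'}3+\frac{l'+2m}3\ =\ \frac{l+2m}3 .$$
Hence there are at least $\frac23(l-m)$ passengers, and the optimum is $l-m$. ∎

Since $2/3>1-1/e$, Remark 3.1 shows that this guarantee cannot be extended to time windows or to several preferred paths unless P = NP.

## 7 Conclusion

With shortest preferred paths and fixed capacity $K$, both ridesharing objectives have approximation threshold $(1/e+o(1))K$ unless P = NP. Time windows alone, or a choice of paths alone, already force this ratio, and allowing the other conditions to fail does not increase it asymptotically. With re-taking and no detours, the threshold for total distance is exactly $1+K/e$ for $K\ge5$.

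Three questions remain open. We have not determined the leading constant in the four $\Theta(K)$ cases. The exact threshold with re-taking is unknown for $K\le4$. We also do not know whether a $1-1/e$ fraction of the maximum number of passengers can always be achieved when vehicles carry only a few passengers each.

## References

[1] M. Chlebík and J. Chlebíková. Approximation hardness of dominating set problems in bounded degree graphs. *Information and Computation* 206, 2008.

[2] T. Ebenlendr, M. Krčál and J. Sgall. Graph balancing: a special case of scheduling unrelated parallel machines. *Algorithmica* 68, 2014.

[3] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM* 45, 1998.

[4] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM Journal on Computing* 32, 2002.

[5] L. Fleischer, M. X. Goemans, V. S. Mirrokni and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research* 36, 2011.

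[6] O. Goldschmidt, D. S. Hochbaum and G. Yu. A modified greedy heuristic for the set covering problem with improved worst case bound. *Information Processing Letters* 48, 1993.

[7] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] Q.-P. Gu and J. L. Liang. Multimodal transportation with ridesharing of personal vehicles. arXiv:2106.00232.

[9] Q.-P. Gu and J. L. Liang. Algorithms for the ridesharing with profit constraint problem. arXiv:2310.04933.

[10] Q.-P. Gu, J. L. Liang and G. Zhang. Algorithmic analysis for ridesharing of personal vehicles. *Theoretical Computer Science* 749, 2018.

[11] Q.-P. Gu, J. L. Liang and G. Zhang. Efficient algorithms for ridesharing of personal vehicles. *Theoretical Computer Science* 788, 2019.

[12] Q.-P. Gu, J. L. Liang and G. Zhang. Approximate ridesharing of personal vehicles problem. arXiv:2007.15154.

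[13] S. Khot, R. J. Lipton, E. Markakis and A. Mehta. Inapproximability results for combinatorial auctions with submodular utility functions. *Algorithmica* 52, 2008.

[14] G. Kutiel. Approximation algorithms for the maximum carpool matching problem. arXiv:1604.05609.

[15] G. Kutiel and D. Rawitz. Local search algorithms for the maximum carpool matching problem. *Proceedings of ESA*, 2017.

[16] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

[17] A. Srinivasan. New approaches to covering and packing problems. *Proceedings of SODA*, 2001.

[18] P. Tong, E. L. Lawler and V. V. Vazirani. Solving the weighted parity problem for gammoids by reduction to graphic matching. In *Progress in Combinatorial Optimization*, Academic Press, 1984.

[19] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica* 2, 1982.
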